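# LEVEL SETS ARE OPTIMAL FOR COMPARING CONCENTRATIONS: STABILITY AND THE POWER OF MINIMUM VOLUME SET TESTS

Claude

*Autonomous unpublished manuscript*

Polonik (1999) showed that two densities coincide if they give the same probability to every level set of either one, and he based goodness-of-fit tests on this fact. We determine how stable the fact is, and whether other sets would do better. Consider all rules that assign a class of sets to each density, with a common bound on the Vapnik–Chervonenkis (VC) dimensions. For densities on the unit cube with a given upper bound, level sets are exactly optimal: at every tolerance they minimize the largest total variation distance between two densities that nearly agree on each other's sets. For an arbitrary fixed density we find this distance for level sets up to universal constants, and under a tail condition we find its asymptotic constant. For Polonik's test over a VC class containing the level sets of the hypothesis, it follows that the separation rate is no better than $n^{-1/4}$ at any smooth density without flat parts. Against shifts of a standard normal law, if the class contains all balls, the limiting power jumps from the level to one at an explicit multiple of $n^{-1/4}$.

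*AMS subject classifications.* 62G10, 62G20, 60E15.

*Key words and phrases.* Excess mass, level sets, minimum volume sets, rearrangement, separation rate.

## 1. Introduction

The Kolmogorov–Smirnov test compares distributions on half-lines. In higher dimensions no family of sets is singled out in the same way, and one remedy is to let each distribution bring its own sets. Examples are the preimages of orthants under the transformation of Rosenblatt (1952), the generalized quantiles of Einmahl and Mason (1992), and the transport quantile regions of Chernozhukov, Galichon, Hallin and Henry (2017).

Polonik (1999) asked which sets should be used and proposed minimum volume sets. Write $\Gamma_f(\lambda)=\{f\ge\lambda\}$. His Lemma 1.2 states that distributions $F,G$ with densities $f,g$ are equal if

$$D_0(f,g)=\sup_{\lambda>0}\big[\,|(F-G)(\Gamma_f(\lambda))|+|(F-G)(\Gamma_g(\lambda))|\,\big] \tag{1}$$

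vanishes. Both the consistency of his test and the interpretation of his C-C-plots rest on this result. We ask how far apart $F$ and $G$ can be when (1) is merely small, and whether another choice of sets would give a better guarantee.

We know of no earlier answer to either question. Polonik (1997) and Berthet and Einmahl (2020) study the estimation of minimum volume sets. Janssen (2000) shows that every test has nearly trivial power in most directions at the scale $n^{-1/2}$, but this does not locate the scale at which a given test starts to work. Balakrishnan and Wasserman (2019) obtain rates that depend on the hypothesis, for optimal tests over smoothness classes. The Scheffé set $\{f>g\}$ gives the total variation distance exactly [see Devroye and Lugosi (2001)], but it depends on both densities at once. Here each class of sets may depend on one density only.

Throughout, $\nu$ is Lebesgue measure on a Borel set $\mathcal X\subset\mathbf R^d$ of positive measure. Densities are taken with respect to $\nu$, and capital letters denote the corresponding distributions. Put

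$$\mathrm{TV}(f,g)=\tfrac12\int|f-g|\,d\nu,\qquad \|F-G\|_{\mathcal A}=\sup_{C\in\mathcal A}|F(C)-G(C)|.$$

**DEFINITION 1.1.** A *rule* $\mathcal R$ of dimension $v$, $1\le v<\infty$, assigns to every density $f$ a class $\mathcal R(f)$ of Borel sets of VC dimension at most $v$. Its discrepancy is

$$D_{\mathcal R}(f,g)=\|F-G\|_{\mathcal R(f)}+\|F-G\|_{\mathcal R(g)}.$$

No continuity, measurability or equivariance in $f$ is required. Every assignment of nested families is a rule. So is every assignment of minimum volume sets in a VC class, whatever notion of volume is used. The *level set rule* is $\mathcal L(f)=\{\Gamma_f(\lambda):\lambda>0\}$, and $D_0\le D_{\mathcal L}\le2D_0$.

We also use $D_\Sigma(f,g)=\|F-G\|_{\sigma(f)}+\|F-G\|_{\sigma(g)}$, where $\sigma(f)$ is the $\sigma$-field generated by $f$. Clearly $D_{\mathcal L}\le D_\Sigma$. The following example shows how distant densities can have a small discrepancy.

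**EXAMPLE 1.2.** Fix $\rho>1$ and $k\ge1$, and let $q=(\rho-1)/(k(\rho+1))$. For each $j=1,\dots,k$ take two sets of volume $q/(\rho^j-\rho^{j-1})$, all disjoint. Let $(f,g)$ equal $(\rho^{j-1},\rho^j)$ on one and $(\rho^j,\rho^{j-1})$ on the other, and let $f=g=0$ elsewhere. These are densities, and their support fits in the unit cube. We have $\mathrm{TV}(f,g)=(\rho-1)/(\rho+1)$. However, $F-G$ gives mass zero to $\{f=\rho^j\}$ and to $\{g=\rho^j\}$ for $0<j<k$, so that $D_\Sigma(f,g)=2q<2/k$.

A rule designed for this pair would detect the difference. The next lemma shows that it cannot do so for all rearrangements of the pair. We write $f'\sim f$ if $f'$ and $f$ have the same law under $\nu$.

**LEMMA 1.3.** *For all densities $f,g$, every rule $\mathcal R$ and every $\eta>0$, there are $f'\sim f$ and $g'\sim g$ such that*

$$|\mathrm{TV}(f',g')-\mathrm{TV}(f,g)|\le\eta,\qquad D_{\mathcal R}(f',g')\le D_\Sigma(f,g)+\eta.$$

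In general $D_\Sigma$ is much larger than $D_{\mathcal L}$. We show that the worst pairs for level sets can nevertheless be chosen to cancel as in Example 1.2, so that the two discrepancies agree. This is what makes level sets optimal.

Section 2 compares level sets with arbitrary rules. Section 3 treats the power of Polonik's test. Section 4 discusses the scope of the results, and Section 5 gives the proofs.

## 2. Comparing rules

First let $\mathcal X=[0,1]^d$. For $M>1$ define

$$\omega_{\mathcal R}(\delta;M)=\sup\{\mathrm{TV}(f,g):\ f,g\le M,\ D_{\mathcal R}(f,g)<\delta\}.$$

This is the largest distance that the rule can overlook at tolerance $\delta$.

**THEOREM 2.1.** (a) *For every rule $\mathcal R$, every $M>1$ and every $\delta>0$,*

$$\omega_{\mathcal R}(\delta;M)\ \ge\ \omega_{\mathcal L}(\delta;M).$$

(b) *For $M\ge2$ let $\kappa_M=\frac12\inf_{c>0}\sqrt{(1+c)\log(1+M/c)}$. Then $\omega_{\mathcal L}(\delta;M)\le\kappa_M\sqrt\delta$, and the ratio of the two sides tends to one as $\delta\to0$.*

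(c) *For every $\delta>0$, $\omega_{\mathcal L}(\delta;M)\to1$ as $M\to\infty$.*

Part (a) involves no constant and no limit. One nested family per density does as well as classes of any fixed VC dimension. By (a) and (c), no rule gives a nontrivial bound that is uniform over all densities. We therefore turn to bounds that depend on the hypothesis.

*A fixed hypothesis.* Let $\mathcal X$ be arbitrary. For a density $g$ put

$$\omega_{\mathcal R}(\delta;g)=\sup\{\mathrm{TV}(f,g'):\ f\text{ a density},\ g'\sim g,\ D_{\mathcal R}(f,g')<\delta\}.$$

Rearrangements are included because a rule could favor one particular $g$. For $\mathcal R=\mathcal L$ they make no difference: the supremum is unchanged if we require $g'=g$ (Lemma 5.2). Define

$$e_k(g)=\inf_{0=s_0<s_1<\dots<s_k}\int\min_j|g-s_j|\,d\nu,\qquad \Omega_g(\delta)=\inf_{k\ge0}\,\{k\delta+e_k(g)\}.$$

Thus $e_k(g)$ is the $L_1$-error of approximating $g$ by a function with $k$ nonzero values. The function $\Omega_g$ is concave, nondecreasing and positive on $(0,\infty)$, and it tends to zero at zero.

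**THEOREM 2.2.** *For every density $g$, every rule $\mathcal R$ and $0<\delta\le1$,*

$$\omega_{\mathcal R}(\delta;g)\ge\tfrac14\Omega_g(\delta),\qquad \omega_{\mathcal L}(\delta;g)\le3\,\Omega_g(\delta).$$

Hence $\Omega_g$ is, up to universal constants, the modulus of stability in Polonik's lemma. No rule improves on it by more than a factor 12 over the rearrangements of any density.

For small $\delta$ the constant can be identified. Let $w$ be the density of the absolutely continuous part of the law of $g$ under $\nu$. Equivalently, $w(\lambda)=-\frac{d}{d\lambda}\nu(\Gamma_g(\lambda))$ almost everywhere. Put

$$J(g)=\int_0^\infty\sqrt{w(\lambda)}\,d\lambda,\qquad p_j=G(2^j\le g<2^{j+1}),\quad j\in\mathbf Z.$$

**THEOREM 2.3.** (a) *For every density $g$ and every rule $\mathcal R$,*

$$\liminf_{\delta\to0}\delta^{-1/2}\omega_{\mathcal R}(\delta;g)\ge\tfrac12J(g).$$

*This remains true if both densities of the pair must be rearrangements of $g$.*

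(b) *If $\sum_j\sqrt{p_j}<\infty$, then $\omega_{\mathcal L}(\delta;g)\le\sqrt{2\delta}\sum_j\sqrt{p_j}$ for all $\delta>0$, and*

$$\lim_{\delta\to0}\delta^{-1/2}\omega_{\mathcal L}(\delta;g)=\tfrac12J(g).$$

Note that $J(g)>0$ whenever $g$ is continuously differentiable and nonconstant on some open ball. For a normal density on $\mathbf R^d$ we have $J(g)=\int\sqrt{h_d/2}$, where $h_d$ is the $\chi^2_d$ density. This is asymptotic to $(4\pi d)^{1/4}$ as $d\to\infty$.

*Normal distributions.* The rearrangements in Lemma 1.3 are irregular. The loss caused by the dimension, however, already occurs among normal laws.

**THEOREM 2.4.** *Let $\mathcal X=\mathbf R^d$, $d\ge2$. There are universal constants $c,K>0$ with the following properties.*

(a) *If $g$ is normal, then $D_{\mathcal L}(f,g)\ge c\,\mathrm{TV}(f,g)^2/\sqrt d$ for every density $f$.*

(b) *For every rule $\mathcal R$ of dimension $v$ and every $0<\varepsilon\le1$, there are centered normal densities $f,g$ with*

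$$\mathrm{TV}(f,g)\ge c\varepsilon,\qquad D_{\mathcal R}(f,g)\le K\Big(\frac{\varepsilon^2}{\sqrt d}+\frac{\varepsilon\sqrt v}{d}\Big).$$

The two bounds are of the same order when $v\le d\varepsilon^2$.

## 3. Asymptotics of the test statistic under alternatives

In this section $g$ has no flat parts, meaning that $\nu\{g=\lambda\}=0$ for all $\lambda>0$. For $0<\alpha<1$ let $\Gamma_\alpha$ be a level set of $g$ with $G(\Gamma_\alpha)=\alpha$. We say that $f$ *has its level sets in* $\mathcal C$ if every member of $\mathcal L(f)$ of positive volume belongs to $\mathcal C$. We call $\mathcal C$ *admissible* if it is a VC class of Borel sets and $g$ has its level sets in $\mathcal C$.

Let $F_n$ be the empirical measure of $n$ independent observations from $F$. Let $C_n(\alpha)$ minimize $\nu(C)$ over the sets $C\in\mathcal C$ with $F_n(C)\ge\alpha$. Like Polonik (1999), we assume that these minimizers exist and that the random quantities considered are measurable. His statistic, with the endpoints omitted, is

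$$T_n=\sup_{0<\alpha<1}\big[\,|(F_n-G)(\Gamma_\alpha)|+|(F_n-G)(C_n(\alpha))|\,\big].$$

Under $F=G$ the limit of $\sqrt nT_n$ is $2\sup|B|$, where $B$ is a Brownian bridge. The test rejects when $\sqrt nT_n>c_0$, with $c_0$ a quantile of this limit.

**THEOREM 3.1.** *Let $g$ have no flat parts and put $\varepsilon_n^*=\Omega_g(n^{-1/2})$.*

(a) *Let $\mathcal C$ be admissible. If $f$ has its level sets in $\mathcal C$, then for every sample*

$$\mathrm{TV}(f,g)\le\Omega_g\big(6T_n+6\|F_n-F\|_{\mathcal C}\big).$$

*If $\varepsilon_n/\varepsilon_n^*\to\infty$, the power tends to one uniformly over such $f$ with $\mathrm{TV}(f,g)\ge\varepsilon_n$.*

(b) *If $\varepsilon_n/\varepsilon_n^*\to0$, there are densities $f^{(n)}$ with $\mathrm{TV}(f^{(n)},g)\ge\varepsilon_n$ for large $n$ such that, for every admissible $\mathcal C$,*

$$\sqrt nT_n\to2\sup|B|\quad\text{in distribution under }f^{(n)}.$$

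(c) *Suppose that some Borel function $U:\mathcal X\to(0,1)$ is, under $G$, uniformly distributed and independent of $g$. Then the densities in* (b) *can be chosen with their level sets in one admissible class $\mathcal C_g$ that depends only on $g$ and $U$.*

The condition in (c) holds for elliptically contoured densities in dimension $d\ge2$, with $U$ a normalized angle. Under this condition, and for every VC class $\mathcal C\supset\mathcal C_g$, the exact separation rate of the test over densities with level sets in $\mathcal C$ is $\varepsilon_n^*$.

By Theorems 2.2 and 2.3, $\varepsilon_n^*$ is at least of order $n^{-1/4}$ whenever $J(g)>0$. It is of exactly this order if also $\sum\sqrt{p_j}<\infty$. So no admissible class removes the $n^{-1/4}$ barrier.

Heavy tails can make the rate arbitrarily slow. Each value $s_i$ is within a factor 2 of $g$ on at most three of the layers $\{2^j\le g<2^{j+1}\}$. Hence $2e_k(g)$ is at least the sum of all but the $3k$ largest $p_j$, while $\Omega_g(\delta)\ge e_{\lceil1/\delta\rceil}(g)$.

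The barrier is met even by a change of location.

**THEOREM 3.2.** *Let $G=\mathcal N(0,I_d)$ with $d\ge1$ fixed, and let $\mathcal C$ be a VC class containing all closed balls. For fixed $\theta\in\mathbf R^d$ and observations from $\mathcal N(n^{-1/4}\theta,I_d)$,*

$$\sqrt nT_n\to\max\big\{2\sup|B|,\ \beta_d|\theta|^2\big\}\quad\text{in distribution},$$

*where $\beta_d=2h_{d+2}(d)$. The limiting power therefore equals the level if $\beta_d|\theta|^2<c_0$, and it equals one if $\beta_d|\theta|^2>c_0$.*

Here $\beta_d$ is asymptotic to $(\pi d)^{-1/2}$. For $d=10$ and level $0.05$, the jump occurs at a shift of length about $3.9\,n^{-1/4}$.

## 4. Discussion

*The quantity (1) and C-C-plots.* All statements about $\mathcal L$ in Theorems 2.1–2.4 also hold with $D_0$ in place of $D_{\mathcal L}$. Indeed, $D_0\le D_{\mathcal L}$, and the upper bounds on the distance are proved from a bound on $D_0$ alone. For densities without flat parts, $D_{\mathcal L}$ is the sum of the maximal deviations from the diagonal of the two curves in the theoretical C-C-plot based on level sets. Theorem 2.2 thus says what a nearly diagonal plot certifies.

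*The common bound on the dimension.* Some such condition is needed. Fix $\eta>0$ and a dense sequence of densities $f_1,f_2,\dots$. Let $i(f)$ be the first index with $\mathrm{TV}(f,f_i)<\eta$, and assign to $f$ the finitely many sets $\{f_{i(f)}>f_j\}$, $j\le i(f)$. The resulting discrepancy is at least $\mathrm{TV}(f,g)-4\eta$ for every pair.

*Scope of the lower bounds.* Section 2 makes worst-case statements. Another rule may be better for a particular hypothesis or on a smoothness class. The lower bounds of Section 3 concern $T_n$, and not all tests.

## 5. Proofs

We begin with two identities. Let $I(x)=(f(x)\wedge g(x),\,f(x)\vee g(x)]$. For $\lambda>0$,

$$b(\lambda):=(F-G)(\Gamma_f(\lambda))-(F-G)(\Gamma_g(\lambda))=\int|f-g|\,1\{\lambda\in I(x)\}\,d\nu(x). \tag{2}$$

If $D_0(f,g)\le\delta$, then $b\le\delta$. By Fubini's theorem, every Borel function $\psi\ge0$ then satisfies

$$\int|f-g|\Big(\int_{I(x)}\psi\Big)d\nu(x)\le\delta\int_0^\infty\psi. \tag{3}$$

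Integration over thresholds in this way is familiar from the theory of scoring rules [Schervish (1989)]. For related square-root losses in the calibration of forecasts, see Błasiok, Gopalan, Hu and Nakkiran (2023).

Next, let $E_f(\lambda)=\int(f-\lambda)_+d\nu$ be the excess mass [Müller and Sawitzki (1991), Polonik (1995)]. For $C$ of finite volume,

$$P_f(C,\lambda):=E_f(\lambda)-F(C)+\lambda\nu(C)=\int_{C\Delta\Gamma_f(\lambda)}|f-\lambda|\,d\nu. \tag{4}$$

In particular, $P_f(\Gamma_g(\lambda),\lambda)\le b(\lambda)$.

We also use the following standard consequence of the nonatomicity of $\nu$. A countable sum of finite Borel measures on $\mathbf R^k$ with total mass $\nu(A)$ is the law under $\nu$ of some Borel map on $A$. Pairs of densities can therefore be specified by their joint law.

**PROOF OF LEMMA 1.3.** Let $\eta<1$. Choose a set $A$ of finite volume on which $f$ and $g$ are bounded, by $H$ say, with $\int_{A^c}(f+g)\le\eta$. Choose $\tau>0$ with $\tau\nu(A)\le\eta$. Split $A$ into the finitely many sets on which the pair of labels $(\lfloor f/\tau\rfloor,\lfloor g/\tau\rfloor)$ is constant. From each, cut as many disjoint cells of volume $z$ as possible.

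Call the cells $Q_1,\dots,Q_N$, their labels $(i_l,j_l)$, and the complement of their union $Z$. For small $z$ we have $\int_Z(f+g)\le2\eta$. Also $Nz\le\nu(A)$, and $N\to\infty$ as $z\to0$.

A permutation $\pi$ of the cells gives two patterns, $\mathbf a=(i_{\pi(l)})_l$ and $\mathbf b=(j_{\pi(l)})_l$. For each possible $\mathbf a$, fix one function $f_{\mathbf a}$ as follows. It equals $f$ on $Z$. For each $i$, its law on $\bigcup_{a_l=i}Q_l$ is the law of $f$ on $\bigcup_{i_l=i}Q_l$. Define $g_{\mathbf b}$ likewise. Then $f_{\mathbf a}\sim f$ and $g_{\mathbf b}\sim g$. The essential point is that $\mathcal R(f_{\mathbf a})$ depends on $\pi$ only through $\mathbf a$.

Let $u_\pi$ equal $\tau(a_l-b_l)$ on $Q_l$ and zero on $Z$. Then

$$\|f_{\mathbf a}-g_{\mathbf b}-u_\pi\|_1\le3\eta,\qquad\|f-g-u_{\rm id}\|_1\le3\eta,\qquad\|u_\pi\|_1=\|u_{\rm id}\|_1. \tag{5}$$

So the total variation distance changes by at most $3\eta$, whatever $\pi$ is.

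Now take $\pi$ uniformly at random and condition on $\mathbf a$. On each block $\{l:a_l=i\}$ the values of $u_\pi$ form a uniformly random arrangement of a fixed list, independently for different blocks. The conditional mean $\bar u$ is constant on each block. Its integral over block $i$ equals the integral of $u_{\rm id}$ over $\{\lfloor f/\tau\rfloor=i\}$. Collecting the blocks of one sign and using (5), we get

$$\Big|\int_C\bar u\,d\nu\Big|\le\|F-G\|_{\sigma(f)}+3\eta\quad\text{for every Borel set }C. \tag{6}$$

Let $\xi_l$ be the value of $u_\pi-\bar u$ on $Q_l$. Take independent uniform points $Y_l\in Q_l$, independent of $\pi$. Then

$$\int_C(u_\pi-\bar u)\,d\nu=z\,\mathbb E_Y\sum_l\xi_l1_C(Y_l).$$

For fixed $Y$, Sauer's lemma shows that $\mathcal R(f_{\mathbf a})$ picks out at most $(N+1)^v$ subsets of these points. The sum of the $\xi_l$ over a fixed subset is a sum of independent centered samples drawn without replacement from $[-H,H]$. By Hoeffding (1963, Theorem 4), its moment generating function is at most that for sampling with replacement, and hence at most $\exp(t^2NH^2/2)$. The usual bound for a maximum gives

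$$\mathbb E\Big[\sup_{C\in\mathcal R(f_{\mathbf a})}\Big|\int_C(u_\pi-\bar u)\,d\nu\Big|\ \Big|\ \mathbf a\Big]\le zH\sqrt{2N\log(2(N+1)^v)}. \tag{7}$$

Since $\pi$ takes finitely many values, the supremum may be restricted to a countable subclass, so no measurability problem arises. The right-hand side of (7) tends to zero with $z$.

The same argument applies given $\mathbf b$. By (5)–(7), $\mathbb E D_{\mathcal R}(f_{\mathbf a},g_{\mathbf b})\le D_\Sigma(f,g)+13\eta$ for small $z$. Some $\pi$ satisfies this bound, and $\eta$ was arbitrary. □

**PROOF OF THEOREM 2.1.** (a) Let $f,g\le M$ with $\delta':=D_0(f,g)<\delta$. We construct densities $f^*,g^*\le M$ with $D_\Sigma(f^*,g^*)\le\delta'$ and with $\mathrm{TV}(f^*,g^*)$ arbitrarily close to $\mathrm{TV}(f,g)$. Lemma 1.3 then gives the assertion.

Let $m$ be the image of $|f-g|\,d\nu$ under $x\mapsto I(x)$. It is a measure on intervals $(s,t]\subset(0,M]$ with total mass $2\,\mathrm{TV}(f,g)$. Give an interval the two costs

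$$c_1=\frac{s+t}{2(t-s)}=\frac12+\frac s{t-s},\qquad c_2=\frac{2M-s-t}{2(t-s)}=\frac12+\frac{M-t}{t-s}.$$

Neither cost increases when the interval is enlarged within $(0,M]$. By (2), and because $f$ and $g$ are densities on the unit cube,

$$m\{I:\lambda\in I\}\le\delta'\ \text{ for all }\lambda,\qquad\int c_1\,dm\le1,\qquad\int c_2\,dm\le M-1. \tag{8}$$

We first discretize $m$. Discard the intervals shorter than $\eta$ and multiply $m$ by $1-\eta$. Shrink each remaining interval to its largest subinterval with endpoints in a finite grid. The costs are uniformly continuous on $\{t-s\ge\eta/2\}$, so (8) persists if the grid is fine enough. Finally, round the finitely many masses down to multiples of a small number $q$.

The result is a list of $N$ intervals, repetitions allowed, each of mass $q$. It satisfies (8), and $Nq$ is as close to $2\,\mathrm{TV}(f,g)$ as we wish.

Every point lies in at most $\delta'/q$ of these intervals. Greedy coloring in order of the left endpoints divides the list into $k\le\delta'/q$ nonempty families of disjoint intervals. Enlarge the intervals in each family until they partition $(0,M]$. The two cost bounds in (8) remain valid.

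For each enlarged interval $(s,t]$, take two new sets of volume $q/(2(t-s))$. Put $(f^*,g^*)=(s,t)$ on one and $(f^*,g^*)=(t,s)$ on the other. Their union has volume $q(c_1+c_2)/M$, and both functions have integral $qc_1$ over it.

The numbers $y_1=1-q\sum c_1$ and $y_2=M-1-q\sum c_2$ are nonnegative. Hence the sets fit in the cube and leave the volume $(y_1+y_2)/M$ unused. If this is positive, put $f^*=g^*=My_1/(y_1+y_2)$ on the unused part.

Now $f^*$ and $g^*$ are densities bounded by $M$, and $\mathrm{TV}(f^*,g^*)=Nq/2$. For a Borel set $V\subset\mathbf R$, the contributions of each partition telescope:

$$(F^*-G^*)(f^*\in V)=\frac q2\sum_{(s,t]}\big[1_V(t)-1_V(s)\big]=\frac{kq}2\big[1_V(M)-1_V(0)\big].$$

By symmetry, $D_\Sigma(f^*,g^*)\le kq\le\delta'$, as required.

(b) Use (3) with $\psi(\lambda)=1/(\lambda+c)$ on $(0,M]$. By convexity, $\int_{I(x)}\psi\ge|f-g|/(c+(f+g)/2)$. The Cauchy–Schwarz inequality gives

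$$4\,\mathrm{TV}(f,g)^2\le(1+c)\,\delta\log(1+M/c),$$

which is the upper bound.

For the lower bound, Theorem 2.3(a), whose proof below is independent of this one, shows that it suffices to find $g\le M$ with $J(g)\ge2\kappa_M$. If $M=2$, let the law of $g$ be uniform on $(0,2)$. Then $J(g)=\sqrt2\ge2\kappa_2$.

If $M>2$, the function $(1+c)\log(1+M/c)$ tends to infinity at zero and tends to $M$ from below at infinity. It therefore has a minimizer $c$. At this point $a\log(1+M/c)=1+c$, where $a=c(M+c)/M$. It follows that $w(\lambda)=a/(\lambda+c)^2$ on $(0,M)$ has mass one and mean one. A function $g$ with this law is a density, and $J(g)=\sqrt a\log(1+M/c)=2\kappa_M$.

(c) Use Example 1.2 with $k\ge2/\delta$ and $\rho=M^{1/k}$. □

The proof of Theorem 2.2 uses the first of the next two lemmas. Both are needed for Theorem 3.1.

**LEMMA 5.1.** *If $\|F-G\|_{\mathcal L(g)}\le\delta$ and $P_f(\Gamma_g(\lambda),\lambda)\le\delta$ for all $\lambda>0$, then $\mathrm{TV}(f,g)\le\Omega_g(3\delta)$.*

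**PROOF.** Fix $0=s_0<\dots<s_k$. Consider the points where $s_j$ is the value nearest to $g$, with ties resolved upwards. Divide them into $A_j^+$, where $g\ge s_j$, and $A_j^-$, where $g<s_j$. Then

$$\int_{A_j^+}(g-f)_+\le\int_{A_j^+}|g-s_j|+\int_{g\ge s_j}(s_j-f)_+ .$$

For $j=0$ the last term vanishes and $A_0^-$ is empty. For $j\ge1$ the set $A_j^-$ is a difference of two level sets of $g$. Therefore

$$\int_{A_j^-}(g-f)_+\le2\delta+\int_{A_j^-}(f-g)_+\le2\delta+\int_{A_j^-}|g-s_j|+\int_{g<s_j}(f-s_j)_+ .$$

The last terms of the two displays add up to $P_f(\Gamma_g(s_j),s_j)\le\delta$. Summing over $j$ gives $\mathrm{TV}(f,g)\le3k\delta+\int\min_j|g-s_j|$. □

**LEMMA 5.2.** *Let $f',g',g$ be densities with $g'\sim g$, and let $\eta>0$. There is a density $f$ with*

$$|\mathrm{TV}(f,g)-\mathrm{TV}(f',g')|\le\eta,\qquad D_{\mathcal L}(f,g)\le D_{\mathcal L}(f',g')+3\eta.$$

*If $f'$ vanishes on $\{g'=0\}$, then $f$ can be taken to vanish on $\{g=0\}$.*

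**PROOF.** Partition $[0,\infty)$ into countably many intervals $V$, each of which is a single point or satisfies

$$\sup V\le(1+\eta)\inf V,\qquad (F'+G')(g'\in V)\le\eta.$$

On $\{g\in V\}$ let $(f,g'')$ have the law that $(f',g')$ has on $\{g'\in V\}$. Then $(f,g'')$ has the same joint law as $(f',g')$, and $\|g-g''\|_1\le\eta$. Replacing $G''$ by $G$ thus changes each of the two terms of the discrepancy by at most $\eta$.

Up to a null set, $\Gamma_g(\lambda)\Delta\Gamma_{g''}(\lambda)$ is empty or lies in a single set $\{g''\in V\}$ with $V$ nondegenerate. Its $(F+G'')$-measure is therefore at most $\eta$. The assertions follow. □

**PROOF OF THEOREM 2.2.** The upper bound follows from Lemma 5.1, since $\Omega_{g'}=\Omega_g$ and $\Omega_g(3\delta)\le3\Omega_g(\delta)$.

For the lower bound we round $g$ without bias to a grid on which all intervals contribute equally. Partitions of this kind are a classical tool of approximation theory [cf. Birman and Solomjak (1967)]. Here their purpose is to produce exact cancellation. Let $0<\delta<1$ and put

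$$q(s,t)=\int\frac{(g-s)_+(t-g)_+}{t-s}\,d\nu,\qquad0\le s<t.$$

By dominated convergence, $q(s,t)$ is continuous in $t$. It tends to $0$ as $t\downarrow s$ and to $E_g(s)$ as $t\to\infty$.

Start with $s_0=0$. As long as $E_g(s_{j-1})>\delta$, choose $s_j$ with $q(s_{j-1},s_j)=\delta$. Since $E_g(0)=1$ and $q(s,t)\le G(s<g<t)$, this stops after $k$ steps, where $1\le k\le1/\delta$. The inequality $x\wedge y\le2xy/(x+y)$ gives $e_k(g)\le2k\delta+E_g(s_k)\le(2k+1)\delta$. Hence $\Omega_g(\delta)\le4k\delta$.

Choose $(g',U)$ whose law under $\nu$ is the product of the law of $g$ and the uniform law on $(0,1)$. Put $r=g'$ on $\{g'\ge s_k\}$. On $\{s_{j-1}\le g'<s_j\}$ put

$$r=\begin{cases}s_j,&\text{if }g'\ge s_{j-1}+U(s_j-s_{j-1}),\\ s_{j-1},&\text{otherwise.}\end{cases} \tag{9}$$

The average of $r$ over $U$ is $g'$. So $r$ is a density, it vanishes on $\{g'=0\}$, and $R-G'$ vanishes on $\sigma(g')$.

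On the $j$th layer, the positive and negative parts of $r-g'$ both have integral $q(s_{j-1},s_j)=\delta$. Consequently

$$(R-G')(r\in V)=\delta\sum_{j=1}^k[1_V(s_j)-1_V(s_{j-1})]=\delta\,[1_V(s_k)-1_V(0)].$$

We have shown that

$$D_\Sigma(r,g')=\delta,\qquad\mathrm{TV}(r,g')=k\delta\ge\tfrac14\Omega_g(\delta). \tag{10}$$

For $\delta\le1$, apply (10) at $\delta'<\delta$, use Lemma 1.3, and let $\delta'\uparrow\delta$. □

**PROOF OF THEOREM 2.3.** Let $\mu$ be the law of $g$ under $\nu$.

(a) We may assume $J(g)>0$. Fix $0<S_0<J(g)$. By Lusin's theorem there are $\gamma<1$ and a compact set $K_0\subset(0,\infty)$, on which $w$ is continuous and positive, such that $\rho=\gamma\sqrt w\,1_{K_0}$ has integral $S>S_0$. By uniform continuity there is $\tau>0$ such that $\rho(\lambda')\le\sqrt{w(\lambda)}$ whenever $\lambda\in K_0$ and $|\lambda'-\lambda|\le\tau$.

Let $\varphi:(0,S)\to K_0$ be the quantile function of $\rho(\lambda)\,d\lambda$. Let $0<t<\min(S,\tau\min_{K_0}\sqrt w)$. The integral of $\rho$ between $\varphi(u)$ and $\varphi(u\pm t)$ equals $t$. Hence, whenever the left-hand side is defined,

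$$|\varphi(u\pm t)-\varphi(u)|\ge t/\sqrt{w(\varphi(u))}. \tag{11}$$

For $0<u<S-t$, place the mass

$$\frac{t\,du}{2(\varphi(u+t)-\varphi(u))}$$

at each of the points $(\varphi(u),\varphi(u+t))$ and $(\varphi(u+t),\varphi(u))$. This defines a symmetric measure on the plane. By (11), its marginal is at most the image of $\sqrt{w(\varphi(u))}\,du$ under $\varphi$, which is $\sqrt w\rho\,d\lambda\le\mu$. Put the rest of $\mu$ on the diagonal, and let $(f',g')$ have the resulting joint law.

Then $f'\sim g'\sim g$ and $\mathrm{TV}(f',g')=t(S-t)/2$. Moreover,

$$(F'-G')(f'\in V)=\frac t2\Big(\int_{S-t}^S-\int_0^t\Big)1_V(\varphi(u))\,du.$$

By symmetry, $D_\Sigma(f',g')\le t^2$. Use Lemma 1.3 and let $t\uparrow\sqrt\delta$. For small $\delta$ this gives $\omega_{\mathcal R}(\delta;g)\ge(S\sqrt\delta-\delta)/2$, which proves (a).

(b) The bounds below depend on $g$ only through $\mu$, so we may take $g'=g$. Let $D_0(f,g)\le\delta$ and $A_j=\{2^j\le g<2^{j+1}\}$. Inequality (3) with $\psi=1_{(0,2^{j+1}]}$ gives $\int_{A_j}(g-f)_+^2\le2^{j+1}\delta$. Since $\nu(A_j)\le2^{-j}p_j$,

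$$\int_{A_j}(g-f)_+\,d\nu\le\sqrt{2\delta p_j}.$$

Summation proves the first assertion. For $A=\{2^{-m}\le g<2^m\}$ it also gives

$$\int_{A^c}|f-g|=2\int_{A^c}(g-f)_+-(F-G)(A)\le2\sqrt{2\delta}\sum_{|j|\ge m}\sqrt{p_j}+2\delta. \tag{12}$$

Let $\psi$ be continuous and positive on $K_m=[2^{-m},2^m]$. Extend it by its end values over a distance $\tau<2^{-m}$ on each side, and by zero beyond. Consider $x\in A$. If $|f-g|>\tau$ at $x$, then $\int_{I(x)}\psi\ge\tau\min_{K_m}\psi$. By (3), such points contribute $O(\delta)$ to $\int_A|f-g|$.

At the other points of $A$ we have $\int_{I(x)}\psi\ge\gamma_\tau\psi(g)|f-g|$, where $\gamma_\tau\to1$ as $\tau\to0$. Apply (3) and the Cauchy–Schwarz inequality, and let first $\delta$ and then $\tau$ tend to zero. This yields

$$\limsup_{\delta\to0}\ \sup_f\ \delta^{-1/2}\int_A|f-g|\le\Big(\int_{K_m}\psi\,d\lambda\ \int_{K_m}\frac{d\mu}\psi\Big)^{1/2}. \tag{13}$$

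By approximation in $L_1(d\lambda+d\mu)$, inequality (13) holds for all Borel $\psi$ bounded away from zero and infinity. For $t>1$ let $\psi=t$ on a Lebesgue null set carrying the singular part of $\mu$. Elsewhere let $\psi$ be $\sqrt w$ truncated to $[1/t,t]$. Both integrals on the right of (13) are then at most $J(g)+O(1/t)$. Let $t\to\infty$, add (12), and let $m\to\infty$. Together with (a), this proves (b). □

**PROOF OF THEOREM 2.4.** The constants $c$ and $K$ may change from line to line.

(a) Under $G$ the variance of $\log g$ is $d/2$. Hence $\sum p_j(j-j_0)^2\le Kd$ for some $j_0$. The Cauchy–Schwarz inequality with weights $1+(j-j_0)^2/d$ gives $\sum\sqrt{p_j}\le Kd^{1/4}$. Now use Theorem 2.3(b).

(b) Let $m=\lfloor d/2\rfloor$, and let $Y,Z$ be independent standard normal vectors in $\mathbf R^m$. For an $m\times m$ matrix $A$ let $F_A$ be the law of $(Y,AY+Z)$. If $d$ is odd, append an independent standard normal coordinate.

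With $\Phi$ the normal distribution function, $\mathrm{TV}(f_A,f_{A'})=\mathbb E[2\Phi(|(A-A')Y|/2)-1]$. In the Frobenius norm it follows that

$$c\min(1,\|A-A'\|)\le\mathrm{TV}(f_A,f_{A'})\le\|A-A'\|. \tag{14}$$

The lower bound uses the Paley–Zygmund inequality for $|(A-A')Y|^2$.

Fix $A$, and let $H$ have independent $\mathcal N(0,\varepsilon^2/m^2)$ entries. Under the mixture $\mathbb EF_{A+H}$, the second block given $Y$ has law $\mathcal N(AY,(1+t)I_m)$ with $t=\varepsilon^2|Y|^2/m^2$. Its Kullback–Leibler divergence from $\mathcal N(AY,I_m)$ is at most $mt^2/4$. By Pinsker's inequality, the mixture is within $\varepsilon^2/\sqrt m$ of $F_A$ in total variation.

To bound the fluctuation about the mixture we use the Maurey–Pisier inequality [Pisier (1986), Theorem 2.2]. For a smooth Lipschitz map $\Psi$ into a finite-dimensional normed space and an independent copy $H'$ of $H$, it states that

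$$\mathbb E\|\Psi(H)-\mathbb E\Psi(H)\|\le\frac\pi2\,\mathbb E\|\Psi'(H)H'\|.$$

Take the coordinates $\Psi_C(H)=F_{A+H}(C)$, with $C$ in a finite subclass of $\mathcal R(f_A)$, and the maximum norm. The partial derivatives of $\Psi_C$ are the inner products of $1_C$ with the functions $(z-(A+H)y)_i\,y_j$. These functions are orthonormal in $L_2(F_{A+H})$.

Given $H$, the process $C\mapsto\Psi_C'(H)H'$ is therefore centered Gaussian. By Bessel's inequality its increments have variance at most $(\varepsilon/m)^2F_{A+H}(C\Delta C')$. Dudley's entropy bound and the covering bound for VC classes [van der Vaart and Wellner (1996), Corollary 2.2.8 and Theorem 2.6.4] bound its expected maximum modulus by $K\varepsilon\sqrt v/m$.

Now exhaust a countable subclass of $\mathcal R(f_A)$ that is dense for the distance $F_A(C\Delta C')$. Writing $\Delta(A,A')=\|F_{A'}-F_A\|_{\mathcal R(f_A)}$, we obtain for every $A$

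$$\mathbb E\,\Delta(A,A+H)\le\beta:=K\big(\varepsilon^2/\sqrt d+\varepsilon\sqrt v/d\big).$$

It remains to find a pair for which $\Delta$ is small in both directions. Round $H$ to the nearest point $H^*$ of a fine cubic lattice. Then $H^*$ is symmetric. If the lattice is fine enough, (14) gives $\mathbb E\Delta(A,A+H^*)\le2\beta$ for every $A$. Also $\mathbb P(\|H^*\|<\varepsilon/200)\le0.1$, because $m^2\|H\|^2/\varepsilon^2$ is $\chi^2_{m^2}$.

Let $A$ be independent of $H^*$ and uniform on the lattice points of a large cube. If the cube is large enough, the laws of $(A,H^*)$ and $(A+H^*,-H^*)$ are within $0.1$ in total variation. By Markov's inequality,

$$\mathbb P\{\Delta(A,A+H^*)>20\beta\}\le0.1,\qquad\mathbb P\{\Delta(A+H^*,A)>20\beta\}\le0.2.$$

With positive probability none of the three exceptional events occurs. By (14), the pair $f_A,f_{A+H^*}$ then has the required properties. □

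The remaining proofs use two properties of a VC class $\mathcal C$, both uniform in $F$ [van der Vaart and Wellner (1996), Theorems 2.8.3 and 2.14.1]. First, $\sqrt n\|F_n-F\|_{\mathcal C}$ is bounded in probability. Second, if $\eta_n\to0$, then

$$\sup\big\{|(F_n-F)(C)-(F_n-F)(C')|:\ C,C'\in\mathcal C,\ F(C\Delta C')\le\eta_n\big\}=o_P(n^{-1/2}). \tag{15}$$

**PROOF OF THEOREM 3.1.** (a) Put $\tau=T_n+\|F_n-F\|_{\mathcal C}$. Up to a null set, every member of $\mathcal L(g)$ is empty, is some $\Gamma_\alpha$, or is the increasing union of these sets. Hence $\|F-G\|_{\mathcal L(g)}\le\tau$.

Let $\Gamma=\Gamma_f(\lambda)$ have positive volume, and let $0<\alpha<F_n(\Gamma)$. Then $\nu(C_n(\alpha))\le\nu(\Gamma)$ and $G(C_n(\alpha))\ge\alpha-T_n$. By (4),

$$E_g(\lambda)\ge\alpha-T_n-\lambda\nu(\Gamma).$$

Letting $\alpha\uparrow F_n(\Gamma)$ gives $E_g(\lambda)\ge E_f(\lambda)-\tau$. This inequality is trivial if $\nu(\Gamma)=0$ or $F_n(\Gamma)=0$. It follows that

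$$P_f(\Gamma_g(\lambda),\lambda)=E_f(\lambda)-E_g(\lambda)-(F-G)(\Gamma_g(\lambda))\le2\tau.$$

Lemma 5.1 gives the stated inequality. If the test does not reject, concavity of $\Omega_g$ yields

$$\mathrm{TV}(f,g)\le\max\{1,\ 6c_0+6\sqrt n\|F_n-F\|_{\mathcal C}\}\,\varepsilon_n^*.$$

This proves the statement on the power.

(b) Choose positive $t_n\to0$ with $t_n\ge16\varepsilon_n/\varepsilon_n^*$, and put $\delta_n=t_nn^{-1/2}$. For large $n$, concavity gives $\Omega_g(\delta_n)\ge16\varepsilon_n$. By (10) and Lemma 5.2 there is a density $r$, vanishing on $\{g=0\}$, with

$$D_{\mathcal L}(r,g)\le\delta_n,\qquad\mathrm{TV}(r,g)\ge\Omega_g(\delta_n)/8.$$

Set $f=f^{(n)}=(g+r)/2$. Then $\mathrm{TV}(f,g)\ge\varepsilon_n$, while $\mathrm{TV}(f,g)\to0$ by Theorem 2.2.

The values of $g$ at the observations are positive and have a continuous law. For each $\alpha$ there is therefore, almost surely, a set $\Gamma=\Gamma_g(\lambda)\in\mathcal C$ with $\lambda>0$ that contains exactly $\lceil n\alpha\rceil$ observations. Write $C=C_n(\alpha)$ and

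$$\rho_n=\sup_\alpha|(F_n-F)(C)-(F_n-F)(\Gamma)|.$$

Since $\nu(C)\le\nu(\Gamma)$ and $F_n(C)\ge F_n(\Gamma)$,

$$W:=(F-\lambda\nu)(\Gamma)-(F-\lambda\nu)(C)\le\rho_n. \tag{16}$$

On the other hand, (4) and the definition of $f$ give

$$2W=P_g(C,\lambda)+P_r(C,\lambda)-P_r(\Gamma,\lambda)\ge P_g(C,\lambda)-\delta_n. \tag{17}$$

Thus $P_g(C,\lambda)\le\delta_n+2\rho_n=o_P(1)$. Here and below, all estimates are uniform in $\alpha$. For every $\eta>0$,

$$G(C\Delta\Gamma)\le\sup_{s>0}G(|g-s|<\eta g)+P_g(C,\lambda)/\eta. \tag{18}$$

The supremum tends to zero with $\eta$, because $\log g$ has a continuous law under $G$. Hence $G(C\Delta\Gamma)$ and $F(C\Delta\Gamma)$ are $o_P(1)$. By (15), $\rho_n=o_P(n^{-1/2})$.

Next, (16) and (17) imply

$$-\rho_n\le(F-G)(C)-(F-G)(\Gamma)=P_g(C,\lambda)-W\le\delta_n+\rho_n.$$

Also $|F-G|\le\delta_n$ on the level sets of $g$. Finally, $F(\Gamma\Delta\Gamma_\alpha)=o_P(1)$, because these sets are nested and both have $F$-measure $\alpha+o_P(1)$. Another use of (15) gives

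$$T_n=2\sup_\alpha|(F_n-F)(\Gamma_\alpha)|+o_P(n^{-1/2}).$$

The supremum is the Kolmogorov–Smirnov statistic of the values of $g$ at the observations. This proves (b).

(c) On $\{g>0\}$ we have $d\nu=dG/g$, so the law of $(g,U)$ under $\nu$ is a product there. We can therefore use (9) with $g'=g$, and Lemma 5.2 is not needed. For $\lambda>s_k$ we have $\Gamma_f(\lambda)=\Gamma_g(\lambda)$. For $s_{j-1}<\lambda\le s_j$,

$$\Gamma_f(\lambda)=\{g\ge s_j\wedge(2\lambda-s_{j-1})\}\cup\big(\{g\ge2\lambda-s_j\}\cap\{g\ge s_{j-1}+U(s_j-s_{j-1})\}\big).$$

Let $\mathcal C_g$ consist of all sets $H_1\cup(H_2\cap H_3)$, where the $H_i$ are preimages of closed half-planes under $(g,U)$. This is a VC class, and it contains the level sets of $g$ and of every $f^{(n)}$. □

**PROOF OF THEOREM 3.2.** Put $\theta_n=n^{-1/4}\theta$. Let $t_\alpha$ be the radius of the ball $\Gamma_\alpha$, and let $a(\alpha)=|\theta|^2h_{d+2}(t_\alpha^2)$. The function $a$ is uniformly continuous, and its maximum is $\beta_d|\theta|^2/2$.

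The noncentral $\chi^2$ law is a Poisson mixture of central ones, and the distribution functions of $\chi^2_d$ and $\chi^2_{d+2}$ differ by $2h_{d+2}$. Hence, uniformly in $\alpha$,

$$F(\Gamma_\alpha)=G(\Gamma_\alpha+\theta_n)=\alpha-n^{-1/2}a(\alpha)+O(n^{-1}). \tag{19}$$

The process $B_n(\alpha)=\sqrt n(F_n-F)(\Gamma_\alpha+\theta_n)$ is a uniform empirical process. By (15) and (19),

$$\sqrt n(F_n-G)(\Gamma_\alpha)=B_n(\alpha)-a(\alpha)+o_P(1). \tag{20}$$

Now let $\Gamma=\Gamma_f(\lambda)$ be a ball with center $\theta_n$ that contains exactly $\lceil n\alpha\rceil$ observations, and let $s$ be its radius. Define $C$ and $\rho_n$ as in the preceding proof. Inequality (16) now reads $P_f(C,\lambda)\le\rho_n$. The law of $\log f$ under $F$ does not depend on $n$. So (18), with $f$ in place of $g$, and (15) again give $\rho_n=o_P(n^{-1/2})$.

We claim that $\int_{C\Delta\Gamma}|f-g|=o_P(n^{-1/2})$, uniformly in $\alpha$. Write $y=x-\theta_n$, so that

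$$g/f=\exp(-\langle y,\theta_n\rangle-|\theta_n|^2/2).$$

The regions $|y|<n^{-1/4}$ and $|y|>\log n$ contribute $o(n^{-1/2})$. Between them, $|f-g|\le Kn^{-1/4}|y|f$, where $K$ now depends on $d$ and $\theta$.

Fix $\eta>0$. By (4), the points of this intermediate region where $|f-\lambda|\ge\eta n^{-1/4}|y|f$ contribute at most $K\rho_n/\eta$. At its other points, the identity $\lambda/f=\exp((|y|^2-s^2)/2)$ shows for large $n$ that

$$\big||y|^2-s^2\big|\le4\eta n^{-1/4}|y|,\quad\text{and hence}\quad\big||y|-s\big|\le4\eta n^{-1/4}.$$

The density of $|y|$ under $F$, multiplied by $|y|$, is bounded. These points therefore contribute at most $K\eta n^{-1/2}$. As $\eta$ is arbitrary, the claim follows.

We have $\Gamma=\Gamma_{\alpha'}+\theta_n$ with $\alpha'=\alpha+o_P(1)$. The claim, (15) and (19) now give

$$\sqrt n(F_n-G)(C_n(\alpha))=B_n(\alpha)+a(\alpha)+o_P(1). \tag{21}$$

Since $|x-a|+|x+a|=2\max(|x|,a)$ for $a\ge0$, relations (20) and (21) yield

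$$\sqrt nT_n=\max\{2\sup|B_n|,\ \beta_d|\theta|^2\}+o_P(1).$$

Donsker's theorem completes the proof. □

## REFERENCES

BALAKRISHNAN, S. and WASSERMAN, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* **47** 1893–1927.

BERTHET, P. and EINMAHL, J. H. J. (2020). Cube root weak convergence of empirical estimators of a density level set. arXiv:2006.02229.

BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

BŁASIOK, J., GOPALAN, P., HU, L. and NAKKIRAN, P. (2023). A unifying theory of distance from calibration. In *Proc. 55th ACM Symposium on Theory of Computing*. arXiv:2211.16886.

CHERNOZHUKOV, V., GALICHON, A., HALLIN, M. and HENRY, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45** 223–256.

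DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

EINMAHL, J. H. J. and MASON, D. M. (1992). Generalized quantile processes. *Ann. Statist.* **20** 1062–1078.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

JANSSEN, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* **28** 239–253.

MÜLLER, D. W. and SAWITZKI, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

POLONIK, W. (1995). Measuring mass concentrations and estimating density contour clusters—an excess mass approach. *Ann. Statist.* **23** 855–881.

POLONIK, W. (1997). Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.* **69** 1–24.

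POLONIK, W. (1999). Concentration and goodness-of-fit in higher dimensions: (asymptotically) distribution-free methods. *Ann. Statist.* **27** 1210–1229.

ROSENBLATT, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23** 470–472.

SCHERVISH, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.* **17** 1856–1879.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
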